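\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\op}[1]{\langle\mathsf{#1}\rangle}
\newcommand{\ML}{\mathcal{ML}}
\newcommand{\HL}{\mathcal{HL}}
\newcommand{\FOL}{\mathcal{FOL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\D}{\Diamond}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\Only}{\mathsf{Only}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Name}{\mathsf{Name}}

\title{Hybrid Logics as Interpolation Closures\\ of Relation-Changing Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

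\begin{abstract}
The modal logics that delete, add or swap edges can be translated into hybrid logics with the binder. We prove a converse for their extensions with Craig interpolation, where an extension is any logic closed under renaming and under the operators of the original language. The least extension of local sabotage logic with interpolation is $\HL(\dn)$. If local swap is added it is $\HL(:,\dn)$, and if local bridge is added instead it is $\HL(\E,\dn)$, that is, first-order logic. Comparing expressive power over irreflexive models, we also treat each of the six standard operators on its own. Local swap yields $\HL(:,\dn)$, and either bridge operator yields $\HL(\E,\dn)$. Global sabotage and global swap force $\HL(\dn)$, but have no least extension with interpolation. None of the six logics has interpolation or the Beth property, and finitely many first-order connectives never restore interpolation.
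\end{abstract}

\section{Introduction}

A modal formula usually inspects a graph without altering it. Relation-changing logics drop this restriction. The first of them was van Benthem's sabotage logic~\cite{vB05}, designed for a game in which one player travels along edges while the other removes them. Areces, Fervari and Hoffmann~\cite{AFH15} placed it in a family of six logics, whose operators delete (\emph{sabotage}), add (\emph{bridge}) or reverse (\emph{swap}) one edge, either at the evaluation point or anywhere in the model.

These logics are undecidable~\cite{LR03,AFHM18}. Sabotage logic has been characterized by a notion of bisimulation~\cite{ABG18}, and a hybrid extension of it has been axiomatized~\cite{BLSY}. Areces, Fervari, Hoffmann and Martel~\cite{AFHM16} translated all six into hybrid logics with the binder $\dn$, showed that the targets are strictly more expressive, and proposed hybrid techniques as a way to compute interpolants. This raises two questions that, to our knowledge, have not been answered. Do the six logics have interpolation? If they do not, how much of hybrid logic is needed to obtain it?

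In this article we answer the first question negatively, and determine which of the six logics have a least extension with interpolation. Call an extension with interpolation a \emph{repair}. With expressive power compared over irreflexive models, the outcome is the following (Theorems~\ref{th:binder}, \ref{th:least} and~\ref{th:noleast}).
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Operator & Every repair expresses & Least repair\\
\hline
local sabotage & $\HL(\dn)$ & $\HL(\dn)$\\
local swap & $\HL(:,\dn)$ & $\HL(:,\dn)$\\
local bridge, global bridge & $\HL(\E,\dn)$ & $\HL(\E,\dn)$\\
global sabotage, global swap & $\HL(\dn)$ & does not exist\\
\hline
\end{tabular}
\end{center}
For the sabotage operators the table holds over all models. For local swap and the bridge operators some restriction on models is necessary, but for the local operators it disappears once local sabotage is added. Each of the three hybrid logics is thus exactly the interpolation closure of a relation-changing logic. We also show that finitely many first-order connectives never suffice for a repair, and that Beth definability fails.

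The closest earlier work is by ten Cate~\cite{tC05}. He proved that $\HL(:,\dn)$ is the least extension of $\HL(:)$ with interpolation over propositional symbols and nominals, and that first-order logic is the least extension with interpolation of the modal logic of the difference operator. Ten Cate and Comer~\cite{tCC} have similar theorems for the guarded, two-variable and forward fragments. The term ``repair'' comes from~\cite{ABM03}, and~\cite{JKW26} computes interpolants in hybrid logics without the binder, when they exist.

We borrow from~\cite{tC05,tCC} the use of an interpolant to eliminate a symbol that names a state. We also mark states by changing edges, as in the undecidability proofs of~\cite{LR03,AFHM18}. The new difficulty is that our languages have neither names nor equality, and that moving back to a state or jumping to a new one damages the model. The non-existence theorem needs a different method, based on graphs of large girth and chromatic number.

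Sections~\ref{sec:logics} and~\ref{sec:repairs} introduce the logics and their repairs. Section~\ref{sec:names} recovers the binder, and Section~\ref{sec:trans} identifies the least repairs. Section~\ref{sec:global} deals with global sabotage and global swap, Section~\ref{sec:fail} with the failure of interpolation and definability, and Section~\ref{sec:final} with open questions.

\section{Relation-Changing and Hybrid Logics}\label{sec:logics}

We fix a countably infinite set of propositional symbols, called \emph{letters}. A model is a triple $\M=\langle W,R,V\rangle$ with $W\neq\emptyset$, $R\subseteq W\times W$ and $V(p)\subseteq W$ for each letter $p$. We write $R[w]$ for the set of successors of $w$, and $B_k(w)$ for the set of states reachable from $w$ in at most $k$ steps. \emph{Swapping} an edge $(u,v)$ replaces $R$ by $(R\setminus\{(u,v)\})\cup\{(v,u)\}$.

\begin{definition}[Relation-changing operators]
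At a pointed model $\M,w$:
\begin{itemize}
\item $\op{sb}\varphi$ holds if, for some $v\in R[w]$, $\varphi$ holds at $v$ after deleting $(w,v)$;
\item $\op{sw}\varphi$ holds if, for some $v\in R[w]$, $\varphi$ holds at $v$ after swapping $(w,v)$;
\item $\op{br}\varphi$ holds if, for some $v\notin R[w]$, $\varphi$ holds at $v$ after adding $(w,v)$;
\item $\op{gsb}\varphi$, $\op{gsw}\varphi$ and $\op{gbr}\varphi$ hold if $\varphi$ holds at $w$ after, respectively, deleting some edge, swapping some edge, or adding some missing edge.
\end{itemize}
$\ML(\bd)$ is the basic modal logic $\ML$ extended with the operator $\bd$, and likewise for several operators.
\end{definition}

The dual of $\bd$ is $\bb$. We put $\D^{\le k}\varphi=\bigvee_{0\le i\le k}\D^i\varphi$ and $\Box^{\le k}\varphi=\bigwedge_{0\le i\le k}\Box^i\varphi$, and similarly for $\bd$ and $\bb$.

Hybrid logics have \emph{nominals}, letters that are true at exactly one state. The formula $\dn n.\varphi$ holds at $w$ if $\varphi$ holds there after $V(n)$ is reset to $\{w\}$. The formula $n{:}\varphi$ says that $\varphi$ holds at the state named $n$, and $\E\varphi$ says that $\varphi$ holds somewhere. By $\HL(\dn)$, $\HL(:,\dn)$ and $\HL(\E,\dn)$ we mean the \emph{sentences}, that is, the formulas without free nominals, of $\ML$ extended with nominals and the displayed operators.

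$\FOL$ consists of the first-order formulas $\alpha(x)$ over $R$, equality and the letters. It has the same expressive power as $\HL(\E,\dn)$~\cite{BS95}. A first-order formula is \emph{bounded} if it is built from atoms by Boolean connectives and quantifications $\exists y(Rxy\wedge\varphi)$, with $x$ and $y$ distinct. We use two results of Areces, Blackburn and Marx~\cite{ABM01}. First, $\HL(:,\dn)$, the bounded formulas $\alpha(x)$, and the formulas of $\FOL$ invariant under generated submodels all have the same expressive power. Second, $\HL(:,\dn)$ has interpolation.

\section{Interpolation and Repairs}\label{sec:repairs}

To speak about all extensions of a language we need an abstract notion of logic.

\begin{definition}[Logics and repairs]
A \emph{logic} $\LL$ is a set of formulas with a satisfaction relation on pointed models. Each formula has a finite vocabulary of letters. Its truth is invariant under isomorphism and under changes to the valuation of other letters. $\LL[\sigma]$ is the set of formulas with vocabulary contained in $\sigma$. We require that $\LL$ contains $\bot$ and the letters, is closed under permuting letters, and is closed under $\neg$, $\wedge$ and $\D$ without enlarging vocabularies.

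$\LL$ has \emph{interpolation} if, whenever $\varphi\in\LL[\sigma]$, $\psi\in\LL[\tau]$ and $\varphi\models\psi$, there is $\theta\in\LL[\sigma\cap\tau]$ with $\varphi\models\theta$ and $\theta\models\psi$. A \emph{repair} of $\ML(\bd)$ is a logic with interpolation that is also closed under $\bd$ without enlarging vocabularies. Repairs for several operators are defined in the same way.
\end{definition}

\begin{definition}[Least repair]
We write $\LL\le\LL'$ over a class $\mathcal C$ of pointed models if, for all $\sigma$, every formula of $\LL[\sigma]$ agrees on $\mathcal C$ with a formula of $\LL'[\sigma]$. A repair $\LL$ is \emph{least} over $\mathcal C$ if $\LL\le\LL'$ over $\mathcal C$ for every repair $\LL'$.
\end{definition}

Here $\models$ is local consequence over all models; the class $\mathcal C$ only affects the comparison. We do not assume that a logic is first-order, effective, or closed under substitution.

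A property of pointed models is \emph{projective} over $\sigma$ in $\LL$ if it has the form $\exists\bar q.\varphi$, where $\varphi\in\LL[\sigma\cup\bar q]$ and the letters $\bar q$ range over sets of states. Projective properties are closed under $\wedge$, $\vee$, $\exists q$ and $\D$, and under $\bd$ if $\LL$ is. Interpolation will be used through the next lemma, which isolates the argument of~\cite{tC05,tCC}.

\begin{lemma}\label{le:elim}
Let $\LL$ have interpolation.
\begin{enumerate}
\item If $P$ and $Q$ are disjoint projective properties over $\sigma$, some formula of $\LL[\sigma]$ is true on $P$ and false on $Q$.
\item Let $\bar c$ be letters outside $\sigma$, let $G$ be projective over $\sigma\cup\bar c$, and let $\theta\in\LL[\sigma\cup\bar c]$. Suppose that in each pointed model, all values of $\bar c$ that satisfy $G$ give $\theta$ the same truth value. Then $G\models\theta\leftrightarrow\theta'$ for some $\theta'\in\LL[\sigma]$.
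\end{enumerate}
\end{lemma}
\begin{proof}
For (1), write $P=\exists\bar q.\varphi$ and $Q=\exists\bar r.\psi$ with $\bar q$ and $\bar r$ disjoint, and interpolate $\varphi\models\neg\psi$. For (2), apply (1) to $\exists\bar c.(G\wedge\theta)$ and $\exists\bar c.(G\wedge\neg\theta)$.
\end{proof}

We refer to (2) as \emph{eliminating $\bar c$ under $G$}. Next we check that the hybrid logics are repairs. Interpolation without the satisfaction operator is needed here; we include a proof for completeness and claim no priority for it.

\begin{proposition}\label{pr:upper}
$\HL(\dn)$ is a repair of $\ML(\op{sb})$, $\HL(:,\dn)$ is a repair of $\ML(\op{sb},\op{sw})$, and $\HL(\E,\dn)$ is a repair of the logic with all six operators.
\end{proposition}
\begin{proof}
$\FOL$ is closed under the six operators: quantify over the ends of the edge and rewrite the atoms $Rxy$. It has interpolation by Craig's theorem. The operators $\op{sb}$ and $\op{sw}$ preserve invariance under generated submodels, so the second claim follows from~\cite{ABM01}. In $\HL(\dn)$ we express $\op{sb}\varphi$, following~\cite{AFHM16}, by $\dn n.\D\dn m.\varphi'$. Here $n,m$ are fresh, $(\D\psi)'=(n\wedge\D(\neg m\wedge\psi'))\vee(\neg n\wedge\D\psi')$, and $'$ commutes with the other connectives.

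It remains to prove interpolation for $\HL(\dn)$. Suppose $\varphi,\psi$ have no interpolant over their common vocabulary $\sigma$. Write $a\equiv b$ if $a$ and $b$ satisfy the same sentences of $\HL(\dn)[\sigma]$. By compactness there are $\M,w\models\varphi$ and $\N,v\models\neg\psi$ with $w\equiv v$. We may take $(\M,\N)$ to be a countable recursively saturated pair~\cite[Section 2.4]{CK}. Let $C(a)$ be the strongly connected component of $a$. For $a\equiv b$ we have two facts.

(i) \emph{There is a frame isomorphism $f:C(a)\to C(b)$ with $f(a)=b$ and $u\equiv f(u)$ for all $u$.} Consider tuples $\bar a$ in $C(a)$ and $\bar b$ in $C(b)$ that begin with $a$ and $b$. Say that they match if $a$ and $b$ satisfy the same formulas over $\sigma$ when the nominals $x_0,x_1,\dots$ name the two tuples. The tuples $(a)$ and $(b)$ match. Let $u\in C(a)$, with walks of length $k$ from $a$ to $u$ and of length $l$ back. If $\theta(\bar x,y)$ holds at $a$ for $\bar a u$, then $\D^k\dn y.\D^l(x_0\wedge\theta)$ holds at $a$, and hence at $b$. By recursive saturation, $\bar a u$ matches $\bar b u'$ for some $u'\in C(b)$. Back and forth gives $f$. The formulas $\D^k(x_i\wedge\chi)$ show that it preserves equality, edges and $\equiv$.

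(ii) \emph{For each successor $a'\notin C(a)$ of $a$ there is a successor $b'\notin C(b)$ of $b$ with $a'\equiv b'$, and conversely.} This follows by recursive saturation from the sentences $\dn x.\D(\theta\wedge\neg\D^{\le k}x)$, for $\theta$ true at $a'$.

A \emph{block} for $a\equiv b$ is a fresh copy of the set of pairs $(u,f(u))$ from (i), with the edges of $C(a)$. Start with a block for $(w,v)$. For each element $(u,u')$ of a block, and all successors $a'\equiv b'$ of $u$ and $u'$ outside their components, attach a new block for $(a',b')$ by an edge from $(u,u')$ to its element $(a',b')$. Repeat this $\omega$ times. Interpret the letters of $\varphi$ through the first projection and those of $\psi$ through the second; the two agree on $\sigma$.

By (i) and (ii), both projections are bounded morphisms. If $t$ is reachable from $s$ and a projection identifies them, then $s=t$, because a path that leaves a block projects to a path that leaves a component. During the evaluation of a sentence of $\HL(\dn)$, the current state is reachable from every named state. So, by induction on formulas, the projections preserve and reflect truth. Hence $\varphi\wedge\neg\psi$ holds at $(w,v)$, and $\varphi\not\models\psi$.
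\end{proof}

\section{Naming States by Changing Edges}\label{sec:names}

A single deletion takes a successor away from only one state. So if one deletion affects all $p$-states, there is only one $p$-state. We apply this idea to each operator, setting aside the states at which it has no suitable edge to change.

\begin{definition}[Nameable states]
For $\op{sb}$ and $\op{gsb}$, every state is \emph{nameable}. A state $w$ is nameable for $\op{sw}$ if $R[w]\ne\{w\}$; for $\op{gsw}$ if $R[w]\neq\{w\}$ or $w$ has a predecessor other than itself; and for $\op{br}$ and $\op{gbr}$ if $R[w]\neq W$.
\end{definition}

An irreflexive state is nameable for all six operators. From now on $w$ denotes the evaluation state.

\begin{lemma}\label{le:only}
Let $\bd$ be a sabotage or swap operator and $r\ge1$. The property $\Only_r(p)$, ``$w$ is nameable and $V(p)\cap B_r(w)=\{w\}$'', is projective in $\ML(\bd)$.
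\end{lemma}
\begin{proof}
We give a formula $\nu(p,q)$ such that (a) $\nu$ implies $\Only_r(p)$, and (b) if $w$ is nameable and $V(p)=\{w\}$, then $\nu$ holds for some value of $q$. Then $\Only_r(p)$ is $\exists p'q.(\nu(p',q)\wedge\Box^{\le r}(p\leftrightarrow p'))$. Put
\begin{align*}
\nu_0&=p\wedge\textstyle\bigwedge_{1\le i\le r}\Box^i\neg p,\\
\nu_l&=p\wedge\Box^{\le r+1}(p\to\D q)\wedge\bd\big(\D^{\le r}p\wedge\Box^{\le 2r}(p\to\neg\D q)\big),\\
\nu_g&=p\wedge\Box^{\le r}\big(p\to(\D q\wedge\bd\neg\D q)\big)\wedge\bb\big(\D q\to\Box^{\le r}(p\to\D q)\big).
\end{align*}
Clearly $\nu_0$ satisfies (a).

For $\op{sb}$ and $\op{sw}$ take $\nu=\nu_0\vee\nu_l$. Suppose $\nu_l$ holds by updating $(w,v)$, and write $B'$ for balls in the updated model. Only $w$ can have lost a successor. Since $B'_r(v)\subseteq B_{r+1}(w)$, the $p$-state found in $B'_r(v)$ has lost one, so it is $w$. In particular, a swapped edge was not a loop, and $w$ is nameable. A shortest path from $w$ either starts with $(w,v)$ or avoids that edge, so $B_r(w)\subseteq B'_{2r}(v)$. Thus every $p$-state in $B_r(w)$ has lost a successor and equals $w$. For (b), suppose $\nu_0$ fails and put $V(q)=\{v\}$. For $\op{sb}$ let $(w,v)$ begin a shortest cycle through $w$. For $\op{sw}$ let $v\ne w$ be any successor.

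For $\op{gsb}$ take $\nu=\nu_0\vee\nu_g$, and for $\op{gsw}$ take $\nu=\nu_0\vee\nu_g\vee(\neg\D q\wedge\bd\nu_g)$. Suppose $\nu_g$ holds. Then $w$ can lose a successor, so it is nameable. If $u\ne w$ is a $p$-state in $B_r(w)$, the update of some edge leaving $u$ falsifies $\D q$ at $u$. That update keeps $\D q$ true at $w$ and keeps $u$ in $B_r(w)$, against the last conjunct. If $\neg\D q\wedge\bd\nu_g$ holds, the swap gives $w$ a new successor, so the swapped edge is $(v,w)$ with $v\neq w$. Hence $w$ is nameable and $B_r(w)$ has not shrunk, which gives (a). For (b), a state without successors satisfies $\nu_0$. Otherwise put $V(q)=\{v\}$ for a successor $v$, different from $w$ in the case of $\op{gsw}$. If there is no such successor, use a predecessor $v\neq w$ and the third disjunct.
\end{proof}

The bridge operators reach the whole model, and so they give global names.

\begin{lemma}\label{le:name}
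Let $\bd$ be a bridge operator. The property $\Name(p)$, ``$w$ is nameable and $V(p)=\{w\}$'', is projective in $\ML(\bd)$.
\end{lemma}
\begin{proof}
In both cases $\Name(p)$ is $\nu_1\vee\exists q.\nu_2$, for the formulas below. Each implies that $w$ is nameable. If $V(p)=\{w\}$, then $\nu_1$ holds when $w$ is irreflexive, and $\nu_2$ holds when $V(q)=\{v\}$ for a non-successor $v\ne w$ of $w$. So it suffices to show that each formula excludes a $p$-state $u\neq w$.

For $\op{br}$ write $\mathsf U\chi=\Box\chi\wedge\bb\chi$, and put
\[
\nu_1=p\wedge\Box\neg p\wedge\bb(p\to\bb\neg p),\qquad
\nu_2=p\wedge\mathsf U(p\to\neg\D q)\wedge\bd\big(\neg p\wedge\mathsf U(p\to\D q)\big).
\]
Adding $(w,w)$ and then $(w,u)$ refutes $\nu_1$. In $\nu_2$, both occurrences of $\mathsf U$ reach $u$ with its successors unchanged, and they make opposite demands on it.

For $\op{gbr}$ write $\mathsf{agree}(q)=\neg\big(\D^{\le2}(p\wedge\D q)\wedge\D^{\le2}(p\wedge\neg\D q)\big)$, and put
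\begin{align*}
\nu_1&=p\wedge\Box\neg p\wedge\big(\bb\bb\bot\vee(\bd^{\le1}\D\neg p\wedge\bb^{\le3}\mathsf{agree}(p))\big),\\
\nu_2&=p\wedge\neg\D q\wedge\bd\D q\wedge\bb^{\le2}\big(\Box(p\to\neg q)\wedge\mathsf{agree}(q)\big).
\end{align*}
Under $\nu_1$, both $(w,w)$ and $(w,u)$ are missing. So $\bb\bb\bot$ fails and there is a $\neg p$-state $v$. Add whichever of $(w,v)$ and $(v,u)$ are missing. Then $\D p$ is false at $w$, and hence at $u$. Adding $(w,w)$ now refutes $\mathsf{agree}(p)$. Under $\nu_2$, add $(w,u)$ if it is missing. Then $u$ is not a $q$-state, so $\D q$ is false at $w$, and hence at $u$. Adding an edge from $w$ to a $q$-state refutes $\mathsf{agree}(q)$.
\end{proof}

\begin{theorem}\label{th:binder}
Let $\bd$ be any of the six operators and let $\LL$ be a repair of $\ML(\bd)$. Then $\HL(\dn)\le\LL$ over the models all of whose states are nameable. For the sabotage and swap operators it suffices that the evaluation state is nameable.
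\end{theorem}
\begin{proof}
The case of $\op{sw}$ is part of Theorem~\ref{th:swap}, which is proved independently. In the other cases we use induction on hybrid formulas, reading free nominals as ordinary letters. The relevant class of pointed models is closed under passing to a successor, so only $\dn p.\varphi$ needs an argument. Let $\theta\in\LL$ agree with $\varphi$ on the class.

For a bridge operator, eliminate $p$ from $\theta$ under $\Name(p)$, which allows at most one value of $p$. For the others, eliminate $p$ under $\Only_r(p)$, with $r\geq1$ at least the modal depth of $\varphi$. Whenever $\Only_r(p)$ holds, $\theta$ agrees with $\varphi$ and $\varphi$ agrees with $\dn p.\varphi$, so Lemma~\ref{le:elim} applies.
\end{proof}

\section{Translations from Hybrid Logics}\label{sec:trans}

The translations of~\cite{AFHM16} keep the model fixed and record the updates in the formula. Ours go the other way: we update the model in order to move around it, and rewrite the formula so that it still speaks about the original model. The rewriting does not increase quantifier rank, and this permits an induction.

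We begin with local swap. To quantify over the successors of a named state, we swap our way to the witness. All named states then remain reachable.

\begin{theorem}\label{th:swap}
If $\LL$ is a repair of $\ML(\op{sw})$, then $\HL(:,\dn)\le\LL$ over the pointed models with $R[w]\neq\{w\}$.
\end{theorem}
\begin{proof}
Let $\bd=\op{sw}$. A swap step from a nameable state $w$ ends at a nameable state $v$, and the balls $B'$ of the new model satisfy
\begin{equation}\label{eq:balls}
B_k(w)\subseteq B'_{k+1}(v),\qquad B'_k(v)\subseteq B_{k+1}(w).
\end{equation}
Hence, for $k\ge1$, the property $\One_k(c)$, ``$w$ is nameable and exactly one state of $B_k(w)$ satisfies $c$'', is projective. It is expressed by
\[
(\exists p.\Only_1(p))\wedge\D^{\le k}c\wedge\exists p.\big(\Box^{\le k}(p\leftrightarrow c)\wedge\bd^{\le k}\Only_{2k}(p)\big).
\]
This implies uniqueness by~\eqref{eq:balls}. Conversely, let $p$ name the $c$-state and swap along a shortest path to it.

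A \emph{diagram} is a directed graph $D$ on $\{0,\dots,n\}$ in which every vertex is reachable from the root $0$. Take distinct letters $\bar c=c_0,\dots,c_n$ and $k>n$. Let $G_{D,k}$ say that $w$ is nameable, each $c_i$ holds at exactly one state $a_i$ of $B_k(w)$, the $a_i$ are distinct, $a_0=w$, and $(a_i,a_j)\in R$ for each edge $(i,j)$ of $D$. For each $i$ fix a simple path $\pi_i=(0,i_1,\dots,i)$ in $D$, and put
\[
@_i\chi=\D(c_{i_1}\wedge\dots\wedge\D(c_i\wedge\chi)\dots),\qquad @_0\chi=\chi.
\]
Then $G_{D,k}$ is projective, being the conjunction of $c_0$, all $\One_k(c_i)$, and all formulas $@_i(\bigwedge_{j\ne i}\neg c_j\wedge\bigwedge_{(i,j)\in D}\D c_j)$. It gets stronger as $k$ grows.

\smallskip\noindent\emph{Claim.} For every bounded $\varphi(x_0,\dots,x_n)$ over $\sigma$, diagram $D$, and $\bar c$ outside $\sigma$, there are $k>n$ and $\theta\in\LL[\sigma\cup\bar c]$ such that, whenever $G_{D,k}$ holds, $\M,w\models\theta$ iff $\M\models\varphi(\bar a)$.
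\smallskip

The theorem follows by taking $n=0$ and $D$ without edges, and eliminating $c_0$ under $G_{D,k}$. We prove the claim by induction on quantifier rank, for all $\sigma$, $n$ and $D$ at once. Atoms are expressed by $@_ip$, $@_i\D c_j$, $\top$ or $\bot$. For Boolean combinations take the largest $k$.

Let $\varphi=\exists y(Rx_iy\wedge\psi)$. The existence of a witness among $\bar a$ is a bounded formula of smaller rank, so we need only express that there is a witness $b$ outside $\bar a$. By the atomic case we may distinguish finitely many cases, each given by a formula $\delta\in\ML$ that fixes exactly which edges hold among $\bar a$. Swapping $(a_i,b)$ loses the information whether $(b,a_i)$ was an edge. We record it in a fresh letter $s$, by assuming for now
\[
S=\Box^{\le n+1}(s\leftrightarrow\D c_i).
\]
If $k\ge n+2$, a successor $b$ of $a_i$ then satisfies $s$ iff $(b,a_i)\in R$.

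Let $\M_b$ result from swapping along $\pi_i$ and then along $(a_i,b)$. Let $D'$ result from $D$ by reversing $\pi_i$ and adding a new root $n+1$ with an edge to $i$. This is again a diagram, up to renumbering. Indeed, the vertices of $\pi_i$ are reached along the reversed path, and any other vertex $j$ along the part of $\pi_j$ after its last visit to $\pi_i$. The edges of $D'$ hold among $\bar ab$ in $\M_b$.

The relations of $\M$ and $\M_b$ differ only on pairs from $\bar a$, on $(a_i,b)$ and on $(b,a_i)$. Given $\delta$ and $s$, the former is therefore definable in $\M_b$ by a quantifier-free formula with parameters $\bar ab$. In $\psi$, split every bounded quantifier into its instances among $\bar xy$ and a bounded quantifier over the remaining states, whose guard has the same meaning in both models. Rewrite all other $R$-atoms by the definition. We obtain a bounded $\psi'$ over $\sigma\cup\{s\}$, of rank at most that of $\psi$, with
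\[
\M\models\psi(\bar a,b)\quad\text{iff}\quad\M_b\models\psi'(\bar a,b).
\]

Apply the induction hypothesis to $\psi'$ and $D'$, obtaining $k'>n+1$ and $\theta'$. In any model of $G_{D',k'}$, the state named by $c_{n+1}$ is the evaluation state, and $\psi'$ does not mention $c_{n+1}$. So we can eliminate $c_{n+1}$ from $\theta'$ under $G_{D',k'}$, obtaining $\theta''$.

Put $k=k'+n+1$. If $\M,w$ satisfies $G_{D,k}$, then by~\eqref{eq:balls} the pointed model $\M_b,b$ satisfies $G_{D',k'}$ once $c_{n+1}$ is given the value $\{b\}$. Hence, under $G_{D,k}\wedge\delta\wedge S$, the formula
\[
\bd\Big(c_{i_1}\wedge\dots\wedge\bd\big(c_i\wedge\bd(\textstyle\bigwedge_{j\le n}\neg c_j\wedge\theta'')\big)\dots\Big)
\]
says that there is a witness outside $\bar a$. (For $i=0$ only the innermost $\bd$ is present.) That statement does not depend on $s$, and some value of $s$ always satisfies $S$. Eliminating $s$ under $G_{D,k}\wedge\delta\wedge S$ completes the induction.
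\end{proof}

With local bridge we can jump to any state. Global bridge needs more work, because it does not tell us which edge has been added.

\begin{lemma}\label{le:gbr}
Let $\LL$ be a repair of $\ML(\op{gbr})$ and $\theta\in\LL[\sigma]$. Some formula of $\LL[\sigma]$ agrees with $\op{br}\theta$ on irreflexive models.
\end{lemma}
\begin{proof}
Let $\bd=\op{gbr}$ and let $c,d,s,t$ be fresh. If $V(c)=\{a\}$, the formula
\[
\mathsf{see}=(c\wedge\D d)\vee\D(c\wedge\D d)\vee\big(\neg c\wedge\neg\D c\wedge\bd\D(c\wedge\D d)\big)
\]
says, at any state, that $a$ has a $d$-successor. It is monotone in $d$ on all models, so $\exists d.(\Name(d)\wedge\mathsf{see})$ and $\exists d.(d\wedge\neg\mathsf{see})$ are disjoint. Let $\rho\in\LL[\{c\}]$ be true on the first and false on the second. If $V(c)=\{a\}$, then $\rho$ is true at the nameable successors of $a$ and false at its non-successors.

Let $G$ be the conjunction of $\Name(c)$ and
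\[
(\Box\bot\wedge\bb\Box\neg s)\ \vee\ \Big((\exists t.\D(t\wedge\Box\neg t))\wedge\Box s\wedge\Box\rho\wedge\bb^{\le1}\big(\Box\rho\to\Box\Box(s\to\rho)\big)\Big).
\]
In an irreflexive model the values $V(c)=\{w\}$ and $V(s)=R[w]$ satisfy $G$. For the last conjunct, note that all $s$-states are still successors of $w$ after an edge is added.

Conversely, in any model $G$ forces these values. This is clear for the first disjunct. The second gives $R[w]\subseteq V(s)$, so suppose that $u\in V(s)\setminus R[w]$. Since $\rho$ is false at $u$, the last conjunct, with no edge added, shows that no successor of $w$ sees $u$. By the first conjunct $w$ has an irreflexive successor $v$, and necessarily $v\ne w,u$. Add the edge $(v,u)$. The set $R[w]$ is unchanged and all its members are nameable, since $v$ does not see itself and the others do not see $u$. So $\Box\rho$ holds, while $u$ refutes $\Box\Box(s\to\rho)$. This is a contradiction.

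Under $G$, the formula $\bd\D(\neg s\wedge\theta)$ is thus equivalent to $\op{br}\theta$. Eliminate $c$ and $s$ under $G$.
\end{proof}

\begin{theorem}\label{th:bridge}
If $\LL$ is a repair of $\ML(\op{br})$ or of $\ML(\op{gbr})$, then $\HL(\E,\dn)\le\LL$ over irreflexive models.
\end{theorem}
\begin{proof}
For every $\theta\in\LL$, the logic $\LL$ expresses $\op{br}\theta$ on irreflexive models, by assumption or by Lemma~\ref{le:gbr}. It also expresses $\dn c.\theta$ there, by eliminating $c$ under $\Name(c)$.

We translate first-order formulas $\varphi(x)$ with constants, by induction on quantifier rank. Constants become letters, and the translation must be correct on the irreflexive models in which these letters are singletons. After naming $x$ with $\dn$, an atom has the form $p(c)$, $c=d$ or $Rcd$. With $\chi$ equal to $p$, $d$ or $\D d$ respectively, it is expressed by
\[
(c\wedge\chi)\vee\D(c\wedge\chi)\vee(\neg c\wedge\op{br}(c\wedge\chi)).
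\]
The Boolean cases are immediate. For $\exists y\,\psi(x,y)$, take a fresh constant $c$ and assume that $y$ is not bound again in $\psi$. Let $\psi_0(y)=\psi(c,y)$, and obtain $\psi_1(y)$ from it by replacing each atom $Rtt'$ by $Rtt'\wedge\neg(t=c\wedge t'=y)$. Both have smaller rank than $\exists y\,\psi$, so they have translations $\theta_0$ and $\theta_1$. Take
\[
\dn c.\big(\theta_0\vee\D\theta_0\vee\op{br}(\neg c\wedge\theta_1)\big).
\]
The disjuncts cover the current state, its successors, and all other states. In the last one the new edge is not a loop, so $\theta_1$ is evaluated in an irreflexive model.
\end{proof}

Combining these translations with Proposition~\ref{pr:upper}, we obtain:

\begin{theorem}\label{th:least}
\leavevmode
\begin{enumerate}
\item Over all models, $\HL(\dn)$, $\HL(:,\dn)$ and $\HL(\E,\dn)$ are the least repairs of $\ML(\op{sb})$, $\ML(\op{sb},\op{sw})$ and $\ML(\op{sb},\op{br})$, respectively.
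\item Over irreflexive models, $\HL(:,\dn)$ is the least repair of $\ML(\op{sw})$, and $\HL(\E,\dn)$ is the least repair of both $\ML(\op{br})$ and $\ML(\op{gbr})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Only the lower bounds for the two combined logics remain. A repair of $\ML(\op{sb},\op{sw})$ expresses $\dn x.(\D x\wedge\Box x)$, by Theorem~\ref{th:binder}. Where this sentence holds, each sentence of $\HL(:,\dn)$ reduces to a Boolean combination of letters. Elsewhere Theorem~\ref{th:swap} applies.

In $\ML(\op{sb},\op{br})$ the property $V(p)=\{w\}$ is projective without restriction: it is $\Name(p)\vee(\neg\op{br}\top\wedge\Only_1(p))$, with $\Only_1$ taken for $\op{sb}$. So a repair is closed under $\dn$, and the induction of Theorem~\ref{th:bridge} works over all models.
\end{proof}

Item 2 is false over all models. For bridge, take the formulas of $\FOL$ that are equivalent to formulas of $\ML$ on the models with $R=W\times W$. They are closed under both bridge operators. They have interpolation, by using an $\mathbf{S5}$ interpolant on those models and a first-order one elsewhere.

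For local swap, let $U$ be the countable random reflexive directed graph. All its states are automorphic, and a swap does not change its isomorphism type. Take the formulas of $\FOL$ whose value at any $w$ with $R[w]=\{w\}$ equals their value in $U$ when all states carry the letters of $w$. They are closed under $\D$ and $\op{sw}$. They have interpolation, by redefining a first-order interpolant at such states $w$ to take its value in $U$. Neither of these two repairs expresses $\dn x.\Box x$.

\section{Global Sabotage and Global Swap}\label{sec:global}

In this section $\bd$ is $\op{gsb}$ or $\op{gsw}$, and $\M^e$ is the result of updating the edge $e$. These operators can act on an edge that is disconnected from the evaluation state, which amounts to passing a move. The existence of such an edge is observable when every other update has a visible effect. We show that every repair must observe it on certain models built from forests, while some repairs cannot observe it on first-order approximations of those models.

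An \emph{oriented graph} is a nonempty directed graph without loops or 2-cycles. Connectedness, girth, chromatic number and being a forest refer to the underlying undirected graph. The graph is \emph{sourceless} if every vertex has a predecessor.

\begin{definition}[Cones]
The \emph{cone} $K(F)$ over a directed graph $F$ is obtained by adding an irreflexive evaluation state $w$, joined in both directions to every vertex. $K^+(F)$ is the disjoint union of $K(F)$ with two states joined by one edge.
\end{definition}

\begin{lemma}\label{le:cone}
Every repair $\LL$ of $\ML(\bd)$ has a formula $\theta\in\LL[\emptyset]$ that is true in $K(F)$ and false in $K^+(F)$, for all sourceless oriented forests $F$.
\end{lemma}
\begin{proof}
Use letters $\bar q$ to label vertices with a residue modulo $3$ and one of the marks \emph{root}, \emph{up} and \emph{down}. Let $\gamma$ say that each \emph{up} vertex of residue $i$ has a successor of residue $i-1$, and each \emph{down} vertex of residue $i$ has a predecessor of residue $i-1$. Let $\chi_0$ say that the submodel generated by $w$ is a cone over a graph satisfying $\gamma$. Let $\chi$ say that $\chi_0$ holds and that updating any edge of this submodel falsifies $\chi_0$.

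Both are expressible in $\HL(\dn)$, by the spy point technique of~\cite{BS95}. The sentence
\[
\dn s.\big(\Box\neg s\wedge\Box\D s\wedge\Box\Box(s\vee\dn x.\D(s\wedge\D x))\big)
\]
says that the generated submodel is a cone. On a cone $\D^{\le2}$ acts as $\E$, so all its first-order properties are expressible.

Consider $P=\exists\bar q.(\chi\wedge\neg\bd\chi_0)$ and $Q=\exists\bar q.(\chi\wedge\bd\chi_0)$. By Theorem~\ref{th:binder}, $\LL$ expresses $\chi$ and $\chi_0$ at irreflexive states. Irreflexivity of $w$ follows from $\chi$, is preserved by updates, and is expressed by $\exists p.(p\wedge\Box\neg p)$. Hence $P$ and $Q$ are projective in $\LL$.

They are also disjoint. Given $\chi$, the formula $\bd\chi_0$ holds iff some edge has its source (for $\op{gsb}$) or both its ends (for $\op{gsw}$) outside the generated submodel. For $\op{gsw}$, note that swapping an edge that enters the cone from outside destroys the cone. This condition does not involve $\bar q$. Let $\theta$ be true on $P$ and false on $Q$.

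Given $F$, choose a root in each component. Label each vertex by its distance from the root modulo $3$, and mark a non-root vertex \emph{up} or \emph{down} according as its parent is its successor or its predecessor. Then $\gamma$ holds. The parent is the only neighbour in $F$ with the preceding residue, so updating an edge of $F$ falsifies $\gamma$. Updating an edge at $w$ simply removes it. As $F$ is sourceless, all its vertices remain reachable, and the generated submodel is no longer a cone. So $\chi$ holds in both models, $K(F)$ satisfies $P$, and $K^+(F)$ satisfies $Q$.
\end{proof}

Erd\H{o}s~\cite{Er59} proved that for every $m$ there is a finite graph whose girth and chromatic number both exceed $m$. For $m\ge3$ choose a connected one. Orient one cycle cyclically, a spanning forest away from that cycle, and the other edges arbitrarily. This gives a sourceless oriented graph $G_m$.

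A \emph{pendant copy} of $G_m$ at a state $s$ is an induced copy that omits $s$, has all its vertices joined to $s$ in both directions, and has no other edges to or from the rest of the model. For $k\geq3$, let $T_k$ be the first-order theory saying that, for all $m\ge k$ and all $n$, some state has $n$ disjoint pendant copies of $G_m$. Updates preserve $T_k$.

The next lemma says that a model of $T_k$ always offers a way to pass. Finding an undetectable edge after the colours have been chosen is an idea familiar from Ajtai and Fagin~\cite{AF90}.

\begin{lemma}\label{le:pass}
If $\M\models T_k$, $\alpha\in\FOL$ and $\M,w\models\alpha$, then $\M,w\models\bd\alpha$.
\end{lemma}
\begin{proof}
Work over the vocabulary of $\alpha$, and let $r\ge1$ bound its quantifier rank. Write $\equiv_r$ for equivalence up to rank $r$. By Gaifman's theorem~\cite{Ga82}, every sentence is equivalent to a Boolean combination of \emph{basic local sentences}. Such a sentence asserts that there are a given number of points, pairwise at distance greater than $2\varrho$, whose undirected $\varrho$-neighbourhoods satisfy a given formula. Let $d$ and $\ell$ bound the radii and the ranks of the local formulas needed for the sentences of rank at most $r$. Put $h=\ell+1$.

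In an oriented graph with a valuation, let $t_0(v)$ be the set of letters true at $v$. Let $t_{i+1}(v)$ consist of $t_i(v)$ and the numbers, counted up to $h$, of successors and of predecessors of $v$ with each value of $t_i$. There are finitely many possible values of $t_i$, say $N_i$.

If the girth exceeds $2d+1$, the $d$-neighbourhood of $v$ is a tree, and $t_d(v)$ determines its theory up to rank $\ell$. To see this, consider the subtree of height $i\ge1$ that hangs from a vertex $u$ away from a neighbour $u'$. By induction on $i$, it is determined by $t_i(u)$, $t_{i-1}(u')$ and the direction of the edge between them, provided children of each kind are counted only up to $h-1=\ell$. Larger counts do not matter in an $\ell$-round Ehrenfeucht--Fra\"{\i}ss\'e game.

Put $C=2hN_d$ and choose $m\ge k$ larger than both $2d+1$ and $(2C+1)N_{d+1}$. By $T_k$ and the pigeonhole principle, some state has $r+1$ disjoint pendant copies of $G_m$ that avoid $w$ and carry the same valuation. Let $G$ be $G_m$ with this valuation.

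Call a neighbour $v$ of $u$ in $G$ \emph{rare} for $u$ if at most $h$ neighbours of $u$ share with $v$ both the value of $t_d$ and the direction of the edge. Each vertex has at most $C$ rare neighbours. So the edges with one end rare for the other form a graph in which any $n$ vertices span at most $Cn$ edges. This graph has a proper colouring with $2C+1$ colours. By the choice of $m$, the ends of some edge $e=(u,v)$ of $G$ have the same colour and the same value of $t_{d+1}$.

Let $\tau=t_d(u)=t_d(v)$. Neither end is rare for the other, so $u$ has more than $h$ successors of type $\tau$ and $v$ has more than $h$ predecessors of type $\tau$. Since $t_{d+1}(u)=t_{d+1}(v)$, also $u$ has at least $h$ such predecessors and $v$ has at least $h$ such successors. By induction on $i\le d$, deleting or swapping $e$ changes $t_i$ at no vertex. Thus each vertex satisfies the same local formulas, among those under consideration, in $G$ and in $G^e$.

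Write $n\cdot G$ for $n$ disjoint copies of $G$. In both $\omega\cdot G$ and $\omega\cdot G\sqcup G^e$, one of our basic local sentences holds iff its local formula holds somewhere in $G$. So these structures are $\equiv_r$-equivalent. Since $n\cdot G\equiv_r\omega\cdot G$ for $n\ge r$, and disjoint union respects $\equiv_r$, we get
\[
(r+1)\cdot G\equiv_r r\cdot G\sqcup G^e .
\]
Update $e$ in one of the $r+1$ pendant copies. Duplicator wins the $r$-round game on $\M,w$ and $\M^e,w$ by using this equivalence on the copies and the identity elsewhere. Hence $\M^e,w\models\alpha$.
\end{proof}

Let $\M_w$ result from $\M$ by removing every connected component that has at most two states and does not contain $w$. This operation preserves $T_k$. Let $\LL_k$ consist of the $\alpha\in\FOL$ that have the same value at $\M,w$ and at $\M_w,w$ whenever $\M\models T_k$.

\begin{lemma}\label{le:Lk}
$\LL_k$ is a repair of $\ML(\bd)$.
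\end{lemma}
\begin{proof}
Closure under renaming and Boolean connectives is clear. Closure under $\D$ holds because $\M_v=\M_w$ for $v\in R[w]$. Let $\alpha\in\LL_k$ and $\M\models T_k$. If $e$ is an edge of $\M_w$, then $(\M^e)_w=((\M_w)^e)_w$, so $\alpha$ has the same value at $w$ in $\M^e$ and in $(\M_w)^e$. For any other edge, $(\M^e)_w=\M_w$. In that case $\M^e,w\models\alpha$ implies $\M_w,w\models\alpha$, and so $\M_w,w\models\bd\alpha$ by Lemma~\ref{le:pass}. Therefore $\bd\alpha\in\LL_k$.

Let $\alpha\models\beta$ with $\alpha,\beta\in\LL_k$, and let $\gamma$ be a first-order interpolant. The domain of $\M_w$ is definable from $w$, so each $\delta\in\FOL$ has a relativization $\delta^*$ that holds at $\M,w$ iff $\delta$ holds at $\M_w,w$. By compactness, a finite conjunction $\eta$ of axioms of $T_k$ implies $\alpha\leftrightarrow\alpha^*$ and $\beta\leftrightarrow\beta^*$. Then $(\eta\wedge\gamma^*)\vee(\neg\eta\wedge\gamma)$ is an interpolant. It belongs to $\LL_k$ because $(\M_w)_w=\M_w$.
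\end{proof}

\begin{theorem}\label{th:noleast}
Neither $\ML(\op{gsb})$ nor $\ML(\op{gsw})$ has a least repair, over all models or over irreflexive models. This remains true if only fragments of $\FOL$ are admitted as repairs.
\end{theorem}
\begin{proof}
Suppose a repair $\LL$ satisfies $\LL\le\FOL$, and $\LL\le\LL_k$ for all $k\ge3$, over irreflexive models. The formula $\theta$ of Lemma~\ref{le:cone} agrees on those models with some $\alpha\in\FOL[\emptyset]$. The statement ``$\alpha$ is true in $K(F)$ and false in $K^+(F)$'' is a first-order property of $F$, and it holds for all sourceless oriented forests. By compactness there is $k\geq3$ such that it holds for all sourceless oriented graphs of girth greater than $k$.

Take $F=\bigsqcup_{m\ge k}\omega\cdot G_m$. Then $\theta$ distinguishes the irreflexive models $K(F)$ and $K^+(F)$. But both satisfy $T_k$, and $K^+(F)_w=K(F)$. So no formula of $\LL_k$ distinguishes them, a contradiction.
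\end{proof}

\section{Failure of Interpolation and Definability}\label{sec:fail}

One might hope to repair interpolation with a few familiar modalities. A \emph{first-order connective} is given by a first-order formula $\delta(x;P_1,\dots,P_n)$ over $R$, equality and unary predicates $P_i$. Applied to $\varphi_1,\dots,\varphi_n$, it holds at $w$ if $\delta(w)$ holds when each $P_i$ is the truth set of $\varphi_i$ in the current model. Examples are $\E$, the converse and difference modalities, each graded modality, and Until.

\begin{corollary}
Let $\LL$ be $\ML$ extended with a nonempty set of the six operators and finitely many first-order connectives, possibly none. Then $\LL$ lacks interpolation.
\end{corollary}
\begin{proof}
Let $k\ge1$ bound the quantifier ranks of the connectives. Call a frame \emph{rich} if, for every set $X$ of at most $k$ states, every way of relating a further state to $X$ and to itself is realized by infinitely many states. Updates preserve richness, and all states of a rich frame are nameable.

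Across all rich frames, the value at $w$ of a formula of $\LL[\emptyset]$ depends only on whether $w$ is reflexive. We show this by induction. For $\D$ and the six operators, the reflexivity of $w$ determines whether a step can end at a reflexive state and whether it can end at an irreflexive one. For a connective, the induction hypothesis lets us replace each $P_i$ by a quantifier-free formula. The result has rank at most $k$, and richness lets Duplicator survive $k$ rounds.

The countable random directed graph, with random loops, is rich. It has an irreflexive state in a \emph{clique} of $k+2$ states, that is, a set of $k+2$ states pairwise joined in both directions. Another rich frame is built by adding witnesses one at a time, each related only to itself and to the set $X$ for which it is added. It has no such clique. So $\LL[\emptyset]$ cannot express membership in such a clique over rich frames. But the sentence
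\[
\dn x_0.\D\dn x_1.\cdots\D\dn x_{k+1}.\textstyle\bigwedge_i\D^{\le1}\big(x_i\wedge\bigwedge_{j\ne i}(\neg x_j\wedge\D x_j)\big)
\]
does. By Theorem~\ref{th:binder}, $\LL$ is not a repair.
\end{proof}

A finite set $\Sigma$ of formulas \emph{defines $p$ implicitly} if, given the frame and the other letters, at most one value of $p$ makes $\Sigma$ true at all states. The \emph{Beth property} requires that $p$ then agrees with some $p$-free formula in every model in which $\Sigma$ is true at all states.

\begin{theorem}
The extension of $\ML$ by any nonempty set of the six operators lacks the Beth property.
\end{theorem}
\begin{proof}
Choose an operator $\bd$ of the logic. Put $\mu=\D p$ if it is a bridge operator, and $\mu=\neg p\wedge\neg\D p$ otherwise. Put $\lambda=\bd(\mu\wedge\D\mu)$ if it is global, and $\lambda=\bd\D(\mu\wedge\D\mu)$ if it is local. Let
\[
\Sigma=\{\,p\to\Box\neg p,\ \ \neg\mu,\ \ \neg p\to\lambda\,\}.
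\]
Suppose $\Sigma$ holds everywhere. Then the $p$-states are irreflexive. After an update, $\mu$ can hold only at the source of the updated edge. So at a $\neg p$-state $w$, the formula $\lambda$ forces that source to be $w$ and to have a loop. The loop is not new, since a bridge that makes $\mu$ true leads to a $p$-state. Hence $p$ holds exactly at the irreflexive states.

Now take an infinite set $X$ of $\neg p$-states with all edges of $X\times X$, and one $p$-state $s$ with edges to all of $X$. Unless $\bd$ is a bridge operator, add the edges from $X$ to $s$ as well. The union of infinitely many disjoint copies satisfies $\Sigma$ everywhere, with $\lambda$ witnessed at $w\in X$ by the pair $(w,s)$. Every state has infinitely many successors and infinitely many non-successors, and all updates preserve this. By induction, each letter-free formula has a single truth value on all pointed models of that kind. So none defines $p$. Other letters do not help, as they may be made false everywhere.
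\end{proof}

\section{Final Remarks}\label{sec:final}

The translations of~\cite{AFHM16} place relation-changing logics strictly inside hybrid logics. We have shown that, over irreflexive models, interpolation accounts for the whole gap in the case of local swap and the two bridge operators. Local sabotage leads exactly to $\HL(\dn)$. Global sabotage and global swap also force the binder, but they have no least repair. In this they differ from the logics repaired in~\cite{tC05,tCC}.

Several questions remain. We have not determined the intersection of all repairs of global sabotage logic, nor whether it has minimal repairs. Our lower bounds use Craig interpolation, and we do not know how much of hybrid logic is forced by the Beth property alone. Finally, it would be interesting to find which of the general update operators of~\cite{AFH15} admit a least repair.

\end{document}
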